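# Prescribed Limiting Normals under Square-Root Subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract** Under a square-root error bound, the tangents to the solution set of a smooth polyhedral generalized equation are determined by two derivatives at the reference point. We show that limiting normals are not determined by any number of them. For a single smooth equation or inequality satisfying the error bound, we find all normal cones compatible with a given Hessian at a critical solution. If the Hessian is singular and indefinite, the part of the normal cone lying in its kernel can be any closed cone (symmetric, for an equation), even with the Taylor series fixed. For polynomial data, exactly those of these cones occur that are semialgebraic and have empty interior in the kernel. The key is a construction, by projective duality, of polynomials with prescribed limits of gradient directions. Exponents above 1/2 exclude the phenomenon when the set-valued part has a convex polyhedral graph. For complementarity systems, symmetric cones can be prescribed under every exponent below one.

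**Keywords** Limiting Normal Cone · Hölder Metric Subregularity · 2-Regularity · Complementarity System · Nash Fiber

**Mathematics Subject Classification** 49J52 · 49J53 · 90C33 · 14P10

## 1 Introduction

Consider a generalized equation $0\in F(\xi)+\Gamma(\xi)$ with $F$ smooth and $\Gamma$ polyhedral, whose solution set SOL contains the origin. It has an *error bound with exponent* $\gamma$ if, for some $c>0$,

$$\operatorname{dist}[\xi,\mathrm{SOL}]\le c\cdot\operatorname{dist}[0,F(\xi)+\Gamma(\xi)]^{\gamma}\qquad\text{for all }\xi\text{ near }0. \tag{1}$$

For $\gamma=1$, first derivatives at the origin yield both the tangent cone to SOL and an upper estimate of the limiting normal cone [10]. For $\gamma=1/2$, Jelitte [12, Theorems 5–7] computes the tangent cone from first- and second-order data. In [12, Remark 7] it is proposed to obtain limiting normals by applying the tangent formula at neighboring solutions and passing to the limit. For the equation $\xi_1\xi_2=0$, the outcome is again a cone determined by the second derivative at the origin.

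We ask how far this can be taken: does the square-root error bound give a formula, or at least an upper estimate, for limiting normals in terms of derivatives at the reference point? The dual conditions in [1,7] and the recent covering results in [11] rest on pseudo-(sub)regularity or 2-regularity, and do not answer this question.

The answer is negative already for a perturbation of the example just mentioned. For every smooth $g:\mathbb R^n\to\mathbb R$, the constraints

$$g(x)+y_1y_2=0\qquad\text{and}\qquad g(x)-y^2\le0 \tag{2}$$

have square-root error bounds with constants independent of $g$. Given any closed cone $W\subset\mathbb R^n$, we find $g$ with vanishing Taylor series such that their normal cones at the origin are $(W\cup-W)\times\mathbb R^2$ and $W\times\mathbb R$, respectively.

This construction is elementary, and one might expect the phenomenon to disappear for polynomials. Our main result is that it does not. A polynomial $g$, vanishing to any prescribed order $k\ge2$, can be used exactly when the cone in question is semialgebraic and has empty interior. Both restrictions come from semialgebraicity alone, so the error bound contributes none.

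The closest realization results known to us belong to singularity theory. Ferrarotti, Fortuna and Wilson [5] prescribe the *tangent* cone of a real algebraic set. Kwieciński and Trotman [13] prescribe limits of tangent spaces for stratified sets that need not be algebraic. Theorem 2 below is a dual counterpart of [5] and, to our knowledge, new.

Section 2 collects auxiliary results, and Section 3 contains the constructions. Section 4 classifies the normal cones of one constraint, examines stronger regularity conditions, and treats complementarity systems.

Norms are Euclidean, and *smooth* means $C^\infty$. Cones contain the origin and need not be convex; $W$ is *symmetric* if $W=-W$, and $W^\circ$ is its polar. A function *vanishes to order* $k$ if its derivatives of orders $0,\dots,k$ vanish at the origin, and it is *flat* if this holds for all $k$. A zero is *regular* if the gradient there is nonzero.

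## 2 Preliminaries

For a closed set $X$, we write $T_X(\xi)$ for the contingent cone and $\widehat N_X(\xi):=T_X(\xi)^\circ$ for the regular normal cone. The limiting normal cone $N_X(\xi)$ consists of all limits of regular normals at points of $X$ converging to $\xi$, see [17].

**Definition 1** For a smooth function $g$ with $g(0)=0$, the *cone of limiting gradients* is the closed cone

$$\mathscr W(g):=\{w\mid \exists x^k\to0,\ \exists\lambda_k\ge0:\ g(x^k)=0\ \forall k,\ \ \lambda_k\nabla g(x^k)\to w\}.$$

The first lemma is the argument behind Glaeser's inequality [8].

**Lemma 1** *Let $g$ be smooth and vanish to order 2. Suppose $x^k\to0$, $a_k:=\|\nabla g(x^k)\|>0$, and $\rho_k:=|g(x^k)-c_k|=O(a_k^2)$ for some reals $c_k$. Then, for large $k$, there are points $\tilde x^k\to0$ with*

$$g(\tilde x^k)=c_k,\qquad \|\tilde x^k-x^k\|\le2\rho_k/a_k,\qquad \nabla g(\tilde x^k)=\nabla g(x^k)+o(a_k).$$

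*Proof* On the ball around $x^k$ of radius $2\rho_k/a_k=O(a_k)$, the Hessian is $o(1)$. Hence $\nabla g=\nabla g(x^k)+o(a_k)$ there. Along the diameter parallel to $\nabla g(x^k)$, the slope of $g$ is at least $a_k/2$, so $g$ attains every value within $\rho_k$ of $g(x^k)$. □

Besides the Tarski–Seidenberg theorem, we use the following facts from [2].

- **(S1)** A closed semialgebraic set is a finite union of sets $\{f_1\ge0,\dots,f_r\ge0\}$ with polynomials $f_j$.
- **(S2)** A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. The common zeros of two coprime polynomials on $\mathbb R^n$ form a set of dimension at most $n-2$.
- **(S3)** If a polynomial $h$ has a zero in a compact semialgebraic set $K$, then $\operatorname{dist}[\cdot,K\cap h^{-1}(0)]^\mu\le C|h|$ on $K$ for some $\mu,C>0$. A semialgebraic function tending to $0$ as $t\searrow0$ is $O(t^\beta)$ for some $\beta>0$.
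- **(S4)** A polynomial has finitely many critical values.
- **(S5)** A nonempty semialgebraic set $Y$ is a finite union of semialgebraic manifolds, and $\dim(\operatorname{cl}Y\setminus Y)<\dim Y$. Each point of $\operatorname{cl}Y$ is the initial point of an analytic arc that otherwise lies in $Y$.

Both parts of the next lemma are known, cf. [18] and [4].

**Lemma 2**

*(a) For a polynomial $P$, we have $\langle\nabla P(x),x\rangle=o(\|\nabla P(x)\|\|x\|)$ as $x\to0$ through regular zeros $x\neq0$ of $P$.*

*(b) If $X\subset\mathbb R^p$ is closed and semialgebraic with $0\in X$, then $N_X(0)$ is semialgebraic, and $N_X(0)\setminus\widehat N_X(0)$ has dimension less than $p$.*

*Proof* (a): Otherwise, (S5) gives $\varepsilon>0$ and an analytic arc of zeros $x(s)$ with $x(0)=0$, along which $|\langle\nabla P,x\rangle|>\varepsilon\|\nabla P\|\|x\|$ for $s>0$. This is impossible, because $\nabla P(x(s))\perp x'(s)$, and the angle between $x(s)$ and $x'(s)$ tends to zero.

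(b): Semialgebraicity follows from the Tarski–Seidenberg theorem. Write $X\setminus\{0\}$ as a finite union of semialgebraic manifolds, and let $Y$ be the union of their normal bundles. Then $\dim Y\le p$, and $\{0\}\times(N_X(0)\setminus\widehat N_X(0))\subset\operatorname{cl}Y\setminus Y$. Apply (S5). □

We also need to approximate semialgebraic sets by smooth algebraic hypersurfaces. The idea of removing one inequality at a time comes from [5,6].

**Lemma 3** *Let $d\ge1$, and let $S=\{u\in\mathbb R^d\mid f_0(u)=0,\ f_1(u)\ge0,\dots,f_r(u)\ge0\}$ be nonempty and compact, where the $f_j$ are polynomials and $f_0\ne0$. Then there is a polynomial $h(u,t)$ such that, with $Z_t:=\{u\mid h(u,t)=0\}$:*

*(a) For small $t>0$, the set $Z_t$ is compact, and $\nabla_uh\ne0$ on it.*

*(b) $Z_t\to S$ in the Hausdorff distance as $t\searrow0$.*

*(c) For no $u$ is $h(u,\cdot)$ the zero polynomial.*

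*Proof* Adding an inequality, we may assume $f_r=R^2-\|u\|^2$ with $R\ge1$. Put $f_{r+1}:=1$, and let $D$ be the closed ball of radius $R+1$ around $0$. Starting with $h_0:=f_0$, we construct polynomials $h_j$, $j\le r+1$, with $h_j(\cdot,0)=f_0^{2^j}$, such that the sets $Z^j_t:=\{u\in D\mid h_j(u,t)=0\}$ satisfy

$$S\subset\liminf_{t\searrow0}Z_t^j,\qquad \limsup_{t\searrow0}Z_t^j\subset\{f_0=0,\ f_1\ge0,\dots,f_j\ge0\}. \tag{3}$$

Let $h_{j-1}$ be given. The semialgebraic function $t\mapsto\max_{u\in S}\operatorname{dist}[u,Z_t^{j-1}]$ tends to zero. By (S3), it becomes $o(t)$ after replacing $t$ in $h_{j-1}$ by a power of $t$. With this done, set

$$h_j:=h_{j-1}^2-t^N(f_j+t)$$

for a large integer $N$, depending on $j$.

If $u\in Z_t^j$, then $f_j(u)\ge-t$ and $h_{j-1}(u,t)=O(t^{N/2})$. For large $N$, (S3) provides a zero $(u',t')\in D\times[0,1]$ of $h_{j-1}$ within $o(t)$ of $(u,t)$. In particular $t'>0$, and the second inclusion in (3) follows.

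For $u\in S$, choose $u_t\in Z_t^{j-1}$ with $u_t-u=o(t)$. Then $f_j(u_t)+t>0$, and hence $h_j(u_t,t)<0$, for small $t$. Arbitrarily near $u$ there are points $u'$ with $f_0(u')\neq0$, and each satisfies $h_j(u',t)>0$ for small $t$. The segment from $u_t$ to $u'$ therefore meets $Z_t^j$. This proves the first inclusion.

Now put $h:=h_{r+1}=h_r^2-t^N(1+t)$, where $N$ may still be increased. The choice of $f_r$ gives $h_r(u,t)\ge t^L$ for some $L$, all $u\notin D$, and $0<t\le1$. So $N>2L$ ensures $Z_t\subset D$ for small $t>0$, and (b) follows from (3).

By (S4) and (S2), the pairs $(t,c)$ for which $c$ is a critical value of $h_r(\cdot,t)^2$ are zeros of a nonzero polynomial $\Delta$. For all but finitely many $N$, the polynomial $\Delta(t,t^N(1+t))$ is nonzero, which gives (a). Finally, (c) holds because $t^N(1+t)$ is not the square of a polynomial. □

## 3 Functions with Prescribed Limiting Gradients

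### 3.1 The Smooth Case

**Theorem 1** *For every closed cone $W\subset\mathbb R^n$, there is a flat smooth function $g$ with $\mathscr W(g)=W$.*

*Proof* For $W=\{0\}$, take $g=0$. Otherwise, choose unit vectors $w^k\in W$ that cluster at every unit vector of $W$. Take disjoint closed balls, not containing $0$, with centers $x^k\to0$. Let $\chi_k\ge0$ be smooth and positive exactly on the interior of the $k$th ball. Put

$$g(x):=\sum_k\varepsilon_k\chi_k(x)\langle w^k,x-x^k\rangle,$$

where $\varepsilon_k>0$ is so small that the $k$th term has $C^k$-norm at most $2^{-k}$. Then $g$ is smooth, and all its derivatives vanish outside the open balls. At each zero in the $k$th open ball, including $x^k$, the gradient is a positive multiple of $w^k$. □

### 3.2 The Polynomial Case

Cut-off functions are no longer available. Instead, we place the projective dual of $Z_t$ on the sphere of radius $\sqrt t$. These duals sweep out a hypersurface with the desired normals. The point to check is that passing to its Zariski closure creates no further ones.

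**Lemma 4** *Let $n\ge2$, and let $S\subset\mathbb R^{n-1}$ be as in Lemma 3. There are finitely many pairs of polynomials $(P_i,e_i)$ on $\mathbb R^n$, with $P_i$ irreducible, not homogeneous, and not dividing $e_i$, such that $e_i(0)=0$ and*

$$\bigcup_i\mathscr W(P_ie_i^3)=\mathbb R_+(S\times\{1\}).$$

*Proof* *Step 1: The dual hypersurface.* Take $h$ from Lemma 3. For small $t_0$, the set $Z:=\{(u,t)\mid 0<t<t_0,\ u\in Z_t\}$ is a manifold of dimension $n-1$, on which the function $t$ has no critical points. Put $\nu:=\nabla_uh/\|\nabla_uh\|$. Let $Z'\subset Z$ be the open set where the Gauss map $\nu(\cdot,t)$ of $Z_t$ has an invertible differential.

The set $Z'$ is dense in $Z$. For $n=2$, it equals $Z$. For $n>2$, each connected component of $Z_t$ is a compact analytic hypersurface. Its Gauss–Kronecker curvature is nonzero at a point farthest from the origin, and thus, by analyticity, on a dense subset.

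Define

$$m:=(\nu,-\langle\nu,u\rangle),\qquad \psi(u,t):=\sqrt t\,m/\|m\|\in\mathbb R^n.$$

Both $t$ and $\nu$ can be recovered smoothly from $\psi(u,t)$, so $\psi$ is an immersion on $Z'$. The semialgebraic set $\psi(Z')$ has dimension $n-1$, and hence lies in the zero set of a nonzero polynomial. For each irreducible factor $P$ of this polynomial, let $O_P$ be the interior in $Z'$ of $\{P\circ\psi=0\}$. We retain the factors with $O_P\ne\varnothing$. The union of these $O_P$ is dense in $Z'$.

*Step 2: Recovering $u$ from the gradient.* For a retained factor $P$, put

$$v_P(x):=\|x\|^2\nabla P(x)-\langle\nabla P(x),x\rangle x,$$

and let $e_P$ be the last component of $v_P$. Clearly $e_P(0)=0$.

Fix $(u,t)\in O_P$ and $x=\psi(u,t)$. The differential of $\psi(\cdot,t)$ maps the tangent space of $Z_t$ onto a subspace $E\subset x^\perp$ of dimension $n-2$. The vector $v_P(x)$ is orthogonal to $x$ and to $E$. So is $(u,1)$, because along $Z_t$,

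$$\langle(u,1),m\rangle=0,\qquad\langle(u,1),dm\rangle=-\langle\nu,du\rangle=0.$$

Since $(E+\mathbb Rx)^\perp$ is a line, we obtain

$$v_P(x)=e_P(x)\,(u,1),\qquad h(u,\|x\|^2)=0. \tag{4}$$

If $\nabla P(x)\ne0$, then $\nabla P(x)$ is not parallel to $x$, since $t=\|\psi\|^2$ has no critical points. In that case $v_P(x)\neq0$, and so $e_P(x)\ne0$. By (S2), the zeros of $P$ that are not regular form a set of dimension at most $n-2$. Thus $e_P\circ\psi\ne0$ on a dense subset of $O_P$. In particular, $P$ does not divide $e_P$.

*Step 3: The remaining zeros of $P$.* Let $\hat h(w,t)$ be the homogenization of $h$ with respect to $u$. By (4), the polynomial $\hat h(v_P(x),\|x\|^2)$ vanishes on $\psi(O_P)$, which has dimension $n-1$. By (S2), it is divisible by $P$. Consequently, *every* zero $x$ of $P$ with $e_P(x)\ne0$ satisfies (4) for a unique $u=u(x)$.

If $P$ were homogeneous, then $u(x)$ would be constant along rays, and (4) would contradict Lemma 3 (c). So $P$ is not homogeneous.

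*Step 4: Passing to the limit.* The regular zeros of $Pe_P^3$ are precisely the zeros of $P$ with $e_P\ne0$, and the gradient there is $e_P^3\nabla P$. As such zeros tend to the origin, Lemma 2 (a) shows that the angle between this gradient and

$$e_P(x)^3v_P(x)=e_P(x)^4\,(u(x),1)$$

tends to zero. Since $u(x)\in Z_{\|x\|^2}$, Lemma 3 (b) yields $\mathscr W(Pe_P^3)\subset\mathbb R_+(S\times\{1\})$.

Conversely, let $u\in S$. Lemma 3 (b) and the density statements above give a retained factor $P$ and points $(u^k,t_k)\in O_P$ converging to $(u,0)$, with $e_P(\psi(u^k,t_k))\ne0$. Hence $(u,1)\in\mathscr W(Pe_P^3)$. □

**Theorem 2** *Let $W\subset\mathbb R^n$ be a closed semialgebraic cone with empty interior, and let $k\ge2$. Then there is a polynomial $g$, vanishing to order $k$, with $\mathscr W(g)=W$.*

*Proof* For $W=\{0\}$, take $g=0$. Otherwise $n\ge2$. Intersect $W$ with the facets of the cube $[-1,1]^n$, and apply (S1) and (S2). This represents $W$ as a finite union of cones, each having the form in Lemma 4 in suitable orthonormal coordinates. Hence

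$$W=\bigcup_i\mathscr W(P_ie_i^3)$$

for finitely many pairs with the properties listed there.

Replacing a pair by $(P_i(c\,\cdot),e_i(c\,\cdot))$ with $c>0$ does not change its cone. As no $P_i$ is homogeneous, we can thus make the $P_i$ pairwise nonproportional, and hence coprime. Put

$$P:=\prod_iP_i,\qquad Q_i:=P/P_i,\qquad e:=\sum_ie_iQ_i,\qquad g:=Pe^{2k+1}.$$

Since $e(0)=0$, the polynomial $g$ vanishes to order $k$. Its gradient is zero where $e=0$, while

$$\nabla g=Q_i^{2k+2}e_i^{2k+1}\nabla P_i\qquad\text{on }\{P_i=0\}.$$

So the regular zeros of $g$ are the regular zeros of the polynomials $P_ie_i^3$ at which $Q_i\ne0$, and the gradients there agree up to a positive factor. By (S2), the points with $Q_i\ne0$ are dense among the regular zeros of $P_ie_i^3$. Therefore $\mathscr W(g)=W$. □

*Remark 1* The limits of the normal lines at regular points of a hypersurface form its *Nash fiber*. See [14] for the role of duality in the complex case, and [15] for real surfaces. In the proof above, the points with $e\neq0$ are dense among the regular zeros of the square-free polynomial $P$. Hence every nonempty, closed, nowhere dense semialgebraic subset of $\mathbb{RP}^{n-1}$ is the Nash fiber at $0$ of a real algebraic hypersurface in $\mathbb R^n$. The singularity need not be isolated.

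## 4 Application: Normals under Relaxed Regularity Conditions

### 4.1 One Equation or Inequality

Let $M$ be a symmetric $p\times p$ matrix. We consider the constraints

$$\text{(I)}\quad f(\xi)\le0,\qquad\qquad\text{(E)}\quad f(\xi)=0,$$

for smooth $f$ with $f(0)=0$, $\nabla f(0)=0$ and $\nabla^2f(0)=M$. The residual in (1) is $\max\{f,0\}$ or $|f|$, respectively. We call $M$ *one-sided* if it is positive semidefinite in case (I), and if it is semidefinite of either sign in case (E).

By the Morse lemma with parameters [9, Appendix C.6], a smooth local change of coordinates, whose derivative at $0$ is the identity, gives

$$f(x,y)=g(x)+q(y),\qquad q(y):=\tfrac12\langle My,y\rangle,\qquad x\in\ker M,\ y\in\operatorname{im}M, \tag{5}$$

where $g$ vanishes to order 2. Such a change affects neither $N_{\rm SOL}(0)$ nor the validity of (1).

**Lemma 5** *For $f$ as in (5), let $\Sigma\subset\mathbb R$ be the smallest cone containing $-g(x)$ for all $x$ sufficiently near $0$. Then*

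$$\mathscr W(f)=\begin{cases}\mathscr W(g)+\operatorname{im}M&\text{if }\mathscr W(g)\ne\{0\},\\ \{My\mid q(y)\in\Sigma\}&\text{if }\mathscr W(g)=\{0\}.\end{cases}$$

*Proof* Let $(x^k,y^k)\to0$ be zeros of $f$ with $\lambda_k(\nabla g(x^k),My^k)\to(w,My)$, where $\lambda_k\ge0$. Put $a_k:=\|\nabla g(x^k)\|$. If $w\ne0$, then $y^k=O(a_k)$, and so $g(x^k)=O(a_k^2)$. Lemma 1 with $c_k=0$ gives $w\in\mathscr W(g)$. Moreover, $q(y)=\lim(-\lambda_k^2g(x^k))\in\Sigma$. This proves "$\subset$" in both cases.

For "$\supset$" in the first case, let $\lambda_k\nabla g(x^k)\to w\ne0$ along zeros $x^k\to0$ of $g$, and let $y\in\operatorname{im}M$. Then $c_k:=-q(y/\lambda_k)=O(a_k^2)$. Lemma 1 yields zeros $(\tilde x^k,y/\lambda_k)$ of $f$ along which $\lambda_k\nabla f\to(w,My)$. The vectors with $w=0$ are obtained by closedness.

In the second case, let $q(y)\in\Sigma$. There are $x^k\to0$ and $t_k\searrow0$ with $g(x^k)+t_k^2q(y)=0$; if $q(y)=0$, take $x^k=0$. We have $\nabla g(x^k)=o(t_k)$, since otherwise Lemma 1 would produce regular zeros of $g$ tending to $0$. Thus $t_k^{-1}\nabla f(x^k,t_ky)\to(0,My)$. □

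**Theorem 3** *In the setting of this subsection, the following statements hold.*

*(a) If $M$ is one-sided and (1) holds with $\gamma=1/2$, then $N_{\rm SOL}(0)=\operatorname{im}M$.*

*(b) If $M$ is not one-sided, then (1) holds with $\gamma=1/2$, and $N_{\rm SOL}(0)$ has one of the forms*

$$\{Mv\mid\langle Mv,v\rangle\in\Sigma\},\qquad\Sigma\in\{\{0\},\mathbb R_+,\mathbb R_-\}, \tag{6}$$

$$W+\operatorname{im}M,\qquad W\subset\ker M\text{ a closed cone, symmetric in case (E).} \tag{7}$$

*If $M$ is also nonsingular, then $N_{\rm SOL}(0)$ is the cone (6) with $\Sigma=\{0\}$.*

*(c) If $M$ is singular and not one-sided, then each cone in (6) and (7) occurs for some $f$ such that $f-\frac12\langle M\cdot,\cdot\rangle$ is flat.*

*(d) For $M$ as in (c), the cones occurring for polynomials $f$ are exactly those in (6), and those in (7) for which $W$ is semialgebraic with empty interior in $\ker M$. Each occurs with $f-\frac12\langle M\cdot,\cdot\rangle$ vanishing to any prescribed order.*

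*Proof* We work with (5). If (1) holds with $\gamma=1/2$, and $\xi$ is a zero of $f$ near $0$ with $\nabla f(\xi)=0$, then

$$\langle\nabla^2f(\xi)v,v\rangle=0\quad\Longrightarrow\quad v\in T_{\rm SOL}(\xi), \tag{8}$$

because $f(\xi+tv)=o(t^2)$.

(b): Choose a unit vector $v\in\operatorname{im}M$ with $q(v)<0$. For a suitable sign and all $s\ge0$, we have $q(y\pm sv)\le q(y)-s^2|q(v)|$. So a point with $f>0$ lies within $\sqrt{f/|q(v)|}$ of a zero. In case (E), points with $f<0$ are treated likewise. This proves the error bound.

At a regular zero, $\widehat N_{\rm SOL}$ equals $\mathbb R_+\nabla f$ in case (I), and $\mathbb R\nabla f$ in case (E). At any other zero near $0$, the tangent cone contains a symmetric set spanning $\mathbb R^p$. In case (I), take the directions of negative curvature. In case (E), take the null cone of the indefinite Hessian, using (8). Hence $\widehat N_{\rm SOL}=\{0\}$ at these zeros, including the origin.

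Therefore $N_{\rm SOL}(0)$ equals $\mathscr W(f)$ in case (I), and $\mathscr W(f)\cup-\mathscr W(f)$ in case (E). Lemma 5 gives the claim, where $\Sigma=\mathbb R$ corresponds to (7) with $W=\{0\}$.

(c), (d): Define $f$ by (5). For (7) with $W\ne\{0\}$, take $g$ from Theorem 1 or Theorem 2. The remaining cones arise from the polynomials $0$, $\pm x_1^{2k}$ and $x_1^{2k+1}$ with $k\ge2$, and also from the flat functions $0$, $\pm\exp(-x_1^{-2})$ and $x_1\exp(-x_1^{-2})$. Conversely, if $f$ is a polynomial, then Lemma 2 (b) and $\widehat N_{\rm SOL}(0)=\{0\}$ show that $N_{\rm SOL}(0)$ is semialgebraic with empty interior. This forces the stated restrictions on $W$.

(a): We may assume that $M$ is positive semidefinite. We first show that $g\le0$ near $0$. Every solution $(x,y)$ has $g(x)\le0$. Hence (1) gives $c>0$ such that, for small $x$ with $g(x)>0$,

$$g(x)\ge c\,d(x)^2,\qquad d(x):=\operatorname{dist}[x,\{g\le0\}].$$

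As $\|\nabla^2g\|\le c$ near $0$, Taylor's formula yields $\|\nabla g(x)\|d(x)\ge g(x)/2$. Thus $\|\nabla\sqrt g\|\ge\kappa:=\sqrt c/4$ at all points with $g>0$ in a ball of some radius $r$ around $0$. Shrink $r$ so that also $\sqrt{|g(x)|}\le\kappa\|x\|/4$ on this ball.

Suppose $g(\bar x)>0$ with $\|\bar x\|<r/2$. The function

$$x\mapsto\sqrt{\max\{g(x),0\}}-\tfrac\kappa2\|x-\bar x\|$$

is positive at $\bar x$ and negative on the boundary of the ball. At its maximizer over the ball, we get $g>0$ and $\|\nabla\sqrt g\|\le\kappa/2$, a contradiction. So $g\le0$ near $0$, and in particular $\mathscr W(g)=\{0\}$.

If $M=0$, it follows that SOL is a neighborhood of $0$; in case (E), apply the argument to $-f$ as well. So let $M\ne0$. From $T_{\rm SOL}(0)\subset\ker M$ we get $\operatorname{im}M\subset N_{\rm SOL}(0)$. By Lemma 5, limits of normals at regular zeros lie in $\operatorname{im}M$.

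The other zeros have the form $(x,0)$, where $\nabla^2g(x)$ is negative semidefinite and tends to $0$ with $x$. By (8), each $v\in\ker M$ can be completed to a tangent $(v,y)$ at $(x,0)$, with $y\to0$ as $x\to0$. Limits of regular normals at these zeros are therefore orthogonal to $\ker M$, too. □

*Remark 2* The statements about (2) are special cases of the construction in (c) and (d). For the equation in (2), with $g$ from Theorem 1, every tangent cone to SOL is a hyperplane or a union of two hyperplanes, and the structural assumption of [12, Remark 7] holds at every solution. The limiting procedure proposed there is valid. However, it cannot be replaced by a formula in the derivatives at the reference point, and for this Taylor series the only valid upper estimate is the whole space.

*Remark 3* For $f\ge0$, part (a) agrees with the fact that quadratic growth implies the Morse–Bott property [16]. In (a), SOL need not be a manifold.

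### 4.2 Stronger Regularity Conditions

We now examine two ways of strengthening the square-root error bound. First, the exponent in Theorem 3 cannot be raised, even if any number of smooth equations and inequalities is allowed.

**Proposition 1** *Let $F$ be twice continuously differentiable, let $\operatorname{gph}\Gamma$ be convex polyhedral, and suppose (1) holds with $\gamma>1/2$. Then*

$$N_{\rm SOL}(0)=\{w\mid(w,-F'(0)w)\in T_{\operatorname{gph}\Gamma}(0,-F(0))\}^\circ.$$

*Proof* The cone in braces always contains $T_{\rm SOL}(0)$. For each of its elements $w$, the residual at $tw$ is $O(t^2)$, so by (1) the two cones coincide. It remains to show that limiting normals are regular.

Put $\alpha:=2\gamma-1>0$. For solutions $\xi,\xi'$ near $0$, convexity shows that their midpoint has residual $O(\|\xi-\xi'\|^2)$. Hence it lies within $C\|\xi-\xi'\|^{1+\alpha}$ of a solution. Starting from $\xi_0:=\xi'$, let $\xi_{j+1}$ be such a solution for the pair $\xi,\xi_j$, and put $r_j:=\|\xi_j-\xi\|$. Then

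$$r_{j+1}\le\tfrac12r_j(1+2Cr_j^\alpha).$$

For small $r_0$, this gives first $r_j\le(3/4)^jr_0$, and then $2^jr_j\le2r_0$. The vectors $v_j:=2^j(\xi_j-\xi)$ thus satisfy $\|v_{j+1}-v_j\|\le4Cr_0r_j^\alpha$. They converge to an element of $T_{\rm SOL}(\xi)$ within $C'r_0^{1+\alpha}$ of $\xi'-\xi$. Consequently,

$$\langle\zeta,\xi'-\xi\rangle\le C'\|\zeta\|\|\xi'-\xi\|^{1+\alpha}\qquad\forall\zeta\in\widehat N_{\rm SOL}(\xi),$$

with $C'$ independent of $\xi,\xi'$. Letting $\xi\to0$ proves the claim. □

Second, consider a system $\Phi(\xi)=0$ on $\mathbb R^p$ with $\Phi(0)=0$, $\Phi'(0)=A$ and $\Phi''(0)=B$. Put $B_\omega:=B(\omega,\cdot)$ and $\mathscr T:=\{\omega\ne0\mid A\omega=0,\ B_\omega\omega\in\operatorname{im}A\}$. The sufficient condition [12, (37)] for the error bound is then 2-regularity:

$$\omega\in\mathscr T,\quad A^\top\zeta=0,\quad B_\omega^\top\zeta\in\operatorname{im}A^\top\quad\Longrightarrow\quad\zeta=0. \tag{9}$$

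Part (a) below is essentially known, cf. [3], and is included for contrast.

**Proposition 2**

*(a) Under (9), every smooth $\Phi$ with these derivatives satisfies*

$$N_{\rm SOL}(0)=(\{0\}\cup\mathscr T)^\circ\cup\bigcup_{\omega\in\mathscr T}\big(\operatorname{im}A^\top+B_\omega^\top\ker A^\top\big).$$

*(b) If (9) fails, then $N_{\rm SOL}(0)=\mathbb R^p$ for some smooth $\Phi$ with these derivatives.*

*Proof* (a): By [12, Theorem 5], $T_{\rm SOL}(0)=\{0\}\cup\mathscr T$. Let $\Pi$ be the orthogonal projector onto $\ker A^\top$. For solutions $\xi^k\to0$ with $\xi^k/\|\xi^k\|\to\omega$, we have

$$(I-\Pi+\|\xi^k\|^{-1}\Pi)\,\Phi'(\xi^k)\to A+\Pi B_\omega.$$

The limit is surjective by (9). Hence the normal spaces at $\xi^k$ converge to $\operatorname{im}(A+\Pi B_\omega)^\top$, which is the subspace in the formula.

(b): Choose unit vectors $\omega,\zeta$ violating (9). There are $z\perp\omega$ and $\lambda\perp\zeta$ with $Az+B_\omega\omega=0$ and $A^\top\lambda+B_\omega^\top\zeta=0$. Put $\Phi_0(\xi):=A\xi+\frac12B(\xi,\xi)$, $c(t):=t\omega+\frac12t^2z$ and $\tau:=\langle\omega,\xi\rangle$, and define

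$$\Phi_1(\xi):=\Phi_0(\xi)-\Phi_0(c(\tau)),\qquad r(t):=\Phi_1'(c(t))^\top(\zeta+t\lambda).$$

Then $\Phi_0(c(t))=O(t^3)$ and $r(t)=O(t^2)$. Also $\Phi_1\circ c=0$, so $r(t)\perp c'(t)$. Take $g$ from the proof of Theorem 1, with $W=\mathbb R^p$ and centers $x^k=c(t_k)$, and set

$$\Phi(\xi):=\Phi_1(\xi)+\big(g(\xi)-\langle r(\tau),\xi-c(\tau)\rangle\big)\zeta.$$

This mapping has the prescribed derivatives and vanishes at each $x^k$. The vector $\Phi'(x^k)^\top(\zeta+t_k\lambda)=\nabla g(x^k)$ is a regular normal at $x^k$, and the directions of these vectors cluster at every unit vector. □

*Remark 4* Part (b) does not itself assert an error bound. It shows that whenever a condition on $(A,B)$ guarantees the square-root error bound without implying (9), it admits a system with that error bound and $N_{\rm SOL}(0)=\mathbb R^p$.

### 4.3 Complementarity Systems

Proposition 1 depends on convexity. Consider the system

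$$G(\xi)\ge0,\qquad H(\xi)\ge0,\qquad G(\xi)^\top H(\xi)=0,$$

with the residual $\|\min\{G,H\}\|$ as in [12, Theorem 7]. For $\xi=(x,s)\in\mathbb R^n\times\mathbb R$, we use

$$G(x,s):=(s-g(x),\ s-\delta(x)),\qquad H(x,s):=(s+g(x),\ 0). \tag{10}$$

This amounts to one complementarity pair and one inequality.

**Theorem 4** *Let $W\subset\mathbb R^n$ be a closed symmetric cone.*

*(a) There are flat smooth functions $g,\delta$ such that (10) has an error bound with every exponent $\gamma<1$, and $N_{\rm SOL}(0)=W\times\mathbb R$.*

*(b) Suppose $W$ is semialgebraic with empty interior, and let $\gamma<1$ and $k\ge2$ be given. There are polynomials $g,\delta$, vanishing to order $k$, such that (10) has an error bound with exponent $\gamma$, and $N_{\rm SOL}(0)=W\times\mathbb R$.*

*Proof* Take $g$ with $\mathscr W(g)=W$ from Theorem 1 or 2, and write $a:=\|\nabla g\|$. Given $\gamma<1$, choose an integer $N\ge2$ with $1-\frac1{2N}\ge\gamma$. In (b), put $\delta:=a^{2N}$. In (a), put $\delta:=\exp(-a^{-2})$, with value $0$ where $a=0$; this does not depend on $N$.

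In both cases $\delta$ has the required order of vanishing, is zero exactly where $a$ is, and satisfies $\delta\le a^{2N}$ near $0$. The functions $g_\pm:=\delta\mp g$ vanish to order 2, and

$$\nabla g_\pm=\mp\nabla g+o(a)\qquad\text{as }x\to0. \tag{11}$$

The set SOL is the graph of $|g|$ over $X:=\{x\mid|g(x)|\ge\delta(x)\}$.

*The error bound.* Let $x\notin X$ be near $0$, and put $\rho:=\delta(x)-|g(x)|$. Then $0<\rho\le a(x)^{2N}$, and $\rho=g_\pm(x)$ for one of the signs. The zeros of $g_\pm$ belong to $X$, so Lemma 1 and (11) give

$$\operatorname{dist}[x,X]\le3\rho/a(x)\le3\rho^{1-1/(2N)}. \tag{12}$$

We have $\min\{G,H\}=(s-|g|,\min\{s-\delta,0\})$, so $\rho\le2\|\min\{G,H\}\|$. Since $|g|$ is locally Lipschitz, the error bound follows.

*Normals to $X$.* Points with $|g|>\delta$ are interior to $X$. Near a small point with $|g|=\delta>0$, the set $X$ is described by a single inequality $g_\pm\le0$, whose gradient is nonzero by (11). At a small point $x$ with $g=\delta=0$, we have $\delta(x+v)=O(\|v\|^{2N})$. Then (12) gives $T_X(x)=\mathbb R^n$. Altogether,

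$$N_X(0)=\mathscr W(g_+)\cup\mathscr W(g_-).$$

At a zero of either $g$ or $g_\pm$, the other function is $O(a^2)$. Lemma 1, applied in both directions together with (11), shows $\mathscr W(g_\pm)=\mp\mathscr W(g)$. Thus $N_X(0)=W$.

*Normals to SOL.* The function $|g|$ is differentiable at each $x\in X$, since $g(x)=0$ implies $a(x)=0$ there. Hence $(w,\sigma)$ is a regular normal to SOL at $(x,|g(x)|)$ if and only if $w+\sigma\nabla|g|(x)\in\widehat N_X(x)$. As $\nabla|g|(x)\to0$ for $x\to0$, we conclude $N_{\rm SOL}(0)=W\times\mathbb R$. □

*Remark 5* The range of exponents is optimal. For $\gamma=1$, the standard estimate [10] confines $N_{\rm SOL}(0)$ to the span of the constraint gradients at the origin, which is $\{0\}\times\mathbb R$.

## Conclusion

The square-root error bound suffices to compute tangents from derivatives at the reference point, but in general it gives no upper estimate for limiting normals. For one smooth or polynomial constraint, Theorem 3 lists all normal cones that can occur. The exponent needed to restore an estimate is any number above $1/2$ for convex polyhedral graphs, and it is $1$ for complementarity systems. We have not classified the normal cones of systems of several constraints with given first and second derivatives.

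## References

1. Benko, M., Mehlitz, P.: On the directional asymptotic approach in optimization theory. Math. Program. (2024). doi:10.1007/s10107-024-02089-w
2. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
3. Buchner, M., Marsden, J., Schecter, S.: Applications of the blowing-up construction and algebraic geometry to bifurcation problems. J. Differential Equations **48**, 404–433 (1983)
4. Drusvyatskiy, D., Lewis, A.S.: Semi-algebraic functions have small subdifferentials. Math. Program. **140**, 5–29 (2013)
5. Ferrarotti, M., Fortuna, E., Wilson, L.: Real algebraic varieties with prescribed tangent cones. Pacific J. Math. **194**, 315–323 (2000)
6. Ferrarotti, M., Fortuna, E., Wilson, L.: Local approximation of semialgebraic sets. Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) **1**, 1–11 (2002)
7. Gfrerer, H.: On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs. Set-Valued Var. Anal. **22**, 79–115 (2014)
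8. Glaeser, G.: Racine carrée d'une fonction différentiable. Ann. Inst. Fourier **13**, 203–210 (1963)
9. Hörmander, L.: The Analysis of Linear Partial Differential Operators III. Springer, Berlin (1985)
10. Ioffe, A.D., Outrata, J.V.: On metric and calmness qualification conditions in subdifferential calculus. Set-Valued Anal. **16**, 199–227 (2008)
11. Izmailov, A.F., Jelitte, M.: Covering for set-valued mappings in the absence of metric regularity. Preprint, Optimization Online (2026)
12. Jelitte, M.: Second-order contingent derivatives: computation and application. Preprint, whose numbering we follow. See also: Second-order Studniarski derivatives: computation and application. Set-Valued Var. Anal. **33** (2025)
13. Kwieciński, M., Trotman, D.: Scribbling continua in $\mathbb R^n$ and constructing singularities with prescribed Nash fibre and tangent cone. Topology Appl. **64**, 177–189 (1995)
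14. Lê, D.T., Teissier, B.: Limites d'espaces tangents en géométrie analytique. Comment. Math. Helv. **63**, 540–578 (1988)
15. O'Shea, D., Wilson, L.: Limits of tangent spaces to real surfaces. Amer. J. Math. **126**, 951–980 (2004)
16. Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096
17. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
18. Whitney, H.: Tangents to an analytic variety. Ann. of Math. **81**, 496–549 (1965)
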